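\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Recovering a random tensor from a product of marginals]{Recovering a random tensor from the product of two of its marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
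Let $X$ be a four-partite complex Gaussian tensor with dimensions $N_A\ge2$, $N_B=N_C\ge 2$ and $N_D$. The product $V_{AB}V_{AC}$ of two of its marginals has been studied through its eigenvalues. We ask how much of the tensor this matrix remembers. We show that it almost surely determines $X$, among tensors of the same dimensions and up to a unitary on the fourth factor, if and only if $N_D<N_A$. On the way we settle the same question for the pair $(V_{AB},V_{AC})$, for all $N_A,N_B,N_C\ge2$. Up to the same unitaries, the number of tensors sharing these two marginals with $X$ is almost surely one if $N_D<N_A$, finite and even if $N_D=N_A$, and uncountable if $N_D>N_A$. This extends Di\'osi's theorem on pure tripartite states to states of bounded rank, with the optimal bound.
\end{abstract}

\bigskip
\noindent{\bf Keywords:} random tensors, random quantum states, marginals, random matrix products, identifiability, rigidity

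\section{Introduction}
Our starting point is the random matrix studied in \cite{Dar}, following \cite{DLN}. Take a tensor $X\in\cH_A\otimes\cH_B\otimes\cH_C\otimes\cH_D$ with independent standard complex Gaussian entries, the four spaces having dimensions $N_A,N_B,N_C,N_D$, and form the marginals
$$V_{AB}=\Tr_{CD}|X\rangle\langle X|,\qquad V_{AC}=\Tr_{BD}|X\rangle\langle X|.$$
When $N_B=N_C=m$, an identification of $\cH_B$ with $\cH_C$ gives a meaning to the product $Q=V_{AB}V_{AC}$. In \cite{Dar} an algebraic equation is found for the limiting resolvent of $P=V_{AB}^{1/2}V_{AC}V_{AB}^{1/2}$, which has the same eigenvalues as $Q$, when $m$ is fixed and $N_D\sim cN_A\to\infty$. Here we go in the opposite direction. \emph{Can the tensor be recovered from the product?} A unitary acting on $\cH_D$ changes neither marginal, so the most one can hope to recover is the class of $X$ modulo these unitaries. This amounts to the unnormalized state $V_{ABC}=\Tr_D|X\rangle\langle X|$, of rank at most $N_D$.\\

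In this letter we answer the question for all $N_A,m\ge2$. Our main result, Theorem \ref{thm:main}, says that $Q$ almost surely determines the class of $X$, among tensors of the same dimensions, exactly when $N_D<N_A$. In the regime of \cite{Dar} the transition is thus at $c=1$ for every $m$. Information could be lost twice. The first time is when one passes from $X$ to its two marginals, and Theorem \ref{thm:pair} describes this step for all $N_A,N_B,N_C\ge2$. The second time is in the multiplication. A product of two independent Wishart matrices never determines its factors, since one positive parameter is lost for each non-zero eigenvalue. For two marginals of one tensor with $N_D<N_A$, we show that all these parameters are fixed.\\

We know of no earlier work on recovery from the product. Recovery from the marginals themselves is a classical topic for pure states. Linden and Wootters \cite{LW} showed that a generic tripartite pure state is determined among all states by $V_{AB}$ and $V_{AC}$ when $N_A$ is large enough, and Huang, Chen, Li and Zeng \cite{HCLZ} reduced the requirement to $N_A\ge2$ when $N_B=N_C$. Di\'osi \cite{Dio} proved uniqueness among pure states, which is the case $N_D=1$ of Theorem \ref{thm:pair}. Four-partite pure states are treated in \cite{WHG} with three marginals, two of which are complementary. For mixed states, the closest result is that of Chen et al.\ \cite[Theorem 4]{CDJ}: a generic state of rank at most $N_A/\min(N_B,N_C)$ is determined among all states by the two marginals. The recent work \cite{QQC} gives criteria and rank obstructions for mixed states when all marginals of a given size are known. Theorem \ref{thm:pair} concerns uniqueness among states of rank at most $N_D$, and gives the exact threshold, which turns out not to involve $N_B$ or $N_C$. For uniqueness among all states and $N_B=N_C=m$, Proposition \ref{prop:all} replaces the bound $N_A/m$ of \cite{CDJ} by $N_A/2$.

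Two ideas are borrowed. The comparison of tangent spaces at two points of a generic fibre comes from rigidity theory \cite{Con}, and was brought to low rank matrices in \cite{SC}. The principle that local uniqueness at rank $d+1$ gives global uniqueness at rank $d$ is known for secant varieties \cite{CM,MM}. Lemma \ref{lem:step} is a version of it with a direct proof.\\

Three problems are left for future work: 1. Finding the typical number of solutions at $N_D=N_A$. 2. Deciding whether recovery is stable and efficient for every $c<1$, on which our proofs say nothing. 3. Locating the threshold for uniqueness among states of arbitrary rank.\\

\noindent\textbf{Organization of the paper:} Section \ref{sec:pair} deals with the pair of marginals and section \ref{sec:product} with their product. The main theorem follows from Theorem \ref{thm:pair} and from Propositions \ref{prop:large} and \ref{prop:small}, which separate the two factors when $N_D>m$ and when $N_D\le m$ respectively.

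\section{The pair of marginals}\label{sec:pair}
\subsection{Counting the solutions}
A \emph{class} is an orbit of the unitary group of $\cH_D$ in $\cH_A\otimes\cH_B\otimes\cH_C\otimes\cH_D$. Two tensors are in the same class if and only if they have the same marginal $V_{ABC}$.

\begin{theorem}\label{thm:pair}
Let $N_A,N_B,N_C\ge2$ and $N_D\ge1$. Almost surely, the set of classes having the same marginals $V_{AB}$ and $V_{AC}$ as the Gaussian tensor $X$
\begin{enumerate}
\item[(i)] has one element if $N_D<N_A$,
\item[(ii)] is finite of even cardinality if $N_D=N_A$,
\item[(iii)] is uncountable if $N_D>N_A$.
\end{enumerate}
\end{theorem}

\noindent{\bf Complexification.} Put $a=N_A$, $d=N_D$, $m=N_B$, $m'=N_C$. By symmetry we assume $m\le m'$. We view $X$ as a matrix with $a\times d$ blocks $X_{\alpha\delta}$ of size $m\times m'$, and we write $X^\Gamma$ for the matrix with blocks $X_{\alpha\delta}^T$. For a second matrix $Y$, with $d\times a$ blocks of size $m'\times m$, let
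$$\mu(X,Y)=(V,W)=(XY,\,X^\Gamma Y^\Gamma).$$
Then $(V_{AB},V_{AC})=\mu(X,X^*)$. A property is \emph{generic} if it holds outside a proper algebraic subset. We use three standard facts.
\begin{itemize}
\item[(G1)] A generic property of $(X,Y)$ holds almost surely at $(X,X^*)$.
\item[(G2)] A set defined by polynomial equations, inequations and quantifiers over $\bC$ is constructible (Chevalley). If a constructible subset of $\bC^r$ misses a non-empty open set of the usual topology, it misses the generic point.
\item[(G3)] If $f$ is a polynomial map between complex vector spaces and $x$ is generic, then $f(x')=f(x)$ implies $\im\dd f_{x'}\subseteq\im\dd f_x$.
\end{itemize}
For (G3), note that $\im\dd f_{x'}$ always lies in the Zariski tangent space at $f(x')$ of the closure of the image, and that $\im\dd f_x$ fills this space by generic smoothness.

Let $\cH=\cH_A\otimes\cH_B\otimes\cH_C$. The block columns of $X$ are vectors $X_\delta\in\cH$ and the block rows of $Y$ are linear forms $Y_\delta$ on $\cH$. We have $\mu=\pi\circ\rho$, where $\rho(X,Y)=\sum_\delta X_\delta Y_\delta\in\mathrm{End}(\cH)$ and $\pi=(\Tr_C,\Tr_B)$. If the $X_\delta$ form a basis of a subspace $\cE$, then at $(X,X^*)$ the differential $\dd\rho$ has a kernel of dimension $d^2$, and its image is
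$$T_\cE=\{\Delta\in\mathrm{End}(\cH):\ \Delta(\cE^\perp)\subseteq\cE\}.$$
We call $d\le\dim\cH$ \emph{rigid} if $\ker\dd\mu$ generically has dimension $d^2$, the least possible value. Equivalently, $\pi$ is injective on $T_\cE$ for almost every $\cE$ of dimension $d$.

\subsection{Rigidity}
Everything in this section rests on a statement about commutators.

\begin{lemma}\label{lem:comm}
Let $m=m'\ge2$, $a\ge2$ and $d\le a$. A generic $X$ has the following property, for $z_1,\dots,z_d\in M_m(\bC)$:
\begin{equation}\label{eq:comm}
\sum_\delta[X_{\alpha\delta},z_\delta]=0\ \text{ for all }\alpha\quad\Longrightarrow\quad\text{every $z_\delta$ is scalar.}
\end{equation}
\end{lemma}
\begin{proof}
This is a maximal rank condition, and it survives the deletion of block columns. So one example with $d=a$ is enough. Let $h=\diag(m,m-1,\dots,1)$, $e=\sum_jE_{j,j+1}$ and $f=e^T$, where the $E_{jk}$ are matrix units. Choose $M,M'\in M_a(\bC)$ with $[M,M']$ invertible, for instance a diagonal matrix with distinct entries and the cyclic shift. For $X=I\otimes h+s(M\otimes e+M'\otimes f)$ we must show that
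$$I\otimes\ad h+s\,(M\otimes\ad e+M'\otimes\ad f)$$
is invertible on $\bC^a\otimes\mathfrak{sl}_m$. Split $\mathfrak{sl}_m$ into its diagonal and off-diagonal parts. The map $\ad h$ vanishes on the first and is invertible on the second. If $z$ is diagonal, $[e,z]$ and $[f,z]$ lie in the eigenspaces $+1$ and $-1$ of $\ad h$. Moreover $Lz:=[f,[e,z]]=[e,[f,z]]$, because $[e,f]$ is diagonal. The Schur complement on the diagonal part is therefore
$$s^2\,[M,M']\otimes L+O(s^3).$$
Now $L=(\ad e)^*\ad e$, and a diagonal matrix commuting with $e$ is scalar. Hence $L$ is invertible on traceless diagonal matrices, and any small $s\ne0$ works.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $a,m\ge2$. Every $d\le a$ is rigid. Moreover, if $m=m'$ and $X$ is injective and satisfies \eqref{eq:comm}, then $\ker\dd\mu$ has dimension $d^2$ at $(X,Y_0)$, where $Y_0=(I_{dm}\ \ 0)$.
\end{proposition}
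\begin{proof}
A vector $(Z,Z')$ lies in $\ker\dd\mu$ when, for all $\alpha,\beta\le a$,
\begin{equation}\label{eq:ker}
\sum_\delta(Z_{\alpha\delta}Y_{\delta\beta}+X_{\alpha\delta}Z'_{\delta\beta})=0,\qquad
\sum_\delta(Y_{\delta\beta}Z_{\alpha\delta}+Z'_{\delta\beta}X_{\alpha\delta})=0.
\end{equation}
Let $m=m'$ and $Y=Y_0$. Subtracting gives $\sum_\delta[X_{\alpha\delta},Z'_{\delta\beta}]=0$, so all blocks of $Z'$ are scalar. For $\beta>d$ they vanish, by the first equation and the injectivity of $X$. For $\beta\le d$ the first equation expresses $Z$ in terms of $Z'$. Only $d^2$ parameters remain.

If $m'>m$, take such a point with $X^\Gamma$ injective too. Add zero columns to the blocks of $X$ and zero rows to those of $Y_0$. The upper right corner of the second equation in \eqref{eq:ker} says that the new columns of $Z$ vanish. Its lower left corner and the injectivity of the original $X^\Gamma$ show that the new rows of $Z'$ vanish. So the kernel is unchanged. In both cases rigidity follows by semicontinuity.
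\end{proof}

\begin{lemma}\label{lem:step}
If $d+1$ is rigid, then for $N_D=d$ the two marginals almost surely determine the class of $X$.
\end{lemma}
\begin{proof}
Let $\cE$ be the span of the $X_\delta$. By Fubini's theorem there is almost surely a vector $v\notin\cE$ such that $\pi$ is injective on $T_{\cE+\bC v}$. Let $X'$ have the same marginals as $X$, and let $w$ be one of its block columns. Varying that column in the direction $v$, with the second argument of $\mu$ fixed, shows that $\pi(vw^*)\in\im\dd\mu_{(X',X'^*)}$. By (G3), $\pi(vw^*)\in\pi(T_\cE)$. Both $vw^*$ and $T_\cE$ lie in $T_{\cE+\bC v}$, so $vw^*\in T_\cE$. As $v\notin\cE$, this forces $w\in\cE$. It follows that $V'_{ABC}-V_{ABC}\in T_\cE\cap\ker\pi=\{0\}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:pair}.} Part (i) follows from Proposition \ref{prop:rigid} and Lemma \ref{lem:step}.

Let $d=a$. Almost surely the $am'\times am$ matrix $X^\Gamma$ is injective. The tensors with the same $V_{AC}$ as $X$ are then the $X_U$ defined by $X_U^\Gamma=X^\Gamma U$, with $U\in U(am)$. Their classes are the points of the compact connected manifold $U(am)/(U(a)\otimes I)$, of dimension $a^2(m^2-1)$. The marginal on $AB$ is a real analytic map $\Phi$ from this manifold to the affine space of Hermitian matrices whose partial trace over $B$ is $\Tr_CV_{AC}$. That space has the same dimension. It is not compact, so $\Phi$ is not onto and its degree modulo two is zero. Every regular value thus has a finite and even number of preimages \cite[\S4]{Mil}.

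Since $a$ is rigid, $\Phi$ is almost surely a local diffeomorphism at the class of $X$. By analyticity it is one outside a null set, so it pulls null sets back to null sets. By Sard's theorem, $\Phi(U)$ is a regular value for almost every $U$. So (ii) holds for $X_U$, with $U$ an independent Haar unitary, and $X_U$ has the same law as $X$.

Let $d=a+1$. This value is not rigid, since otherwise Lemma \ref{lem:step} would contradict (ii). The differential of the real polynomial map $X\mapsto\mu(X,X^*)$ has complexification $\dd\mu$. Near almost every point it therefore has constant rank, with a kernel of dimension larger than $d^2$. The level set through $X$ contains a manifold of that dimension, while classes have dimension at most $d^2$. This gives (iii) for $d=a+1$. For larger $d$, apply this to the first $a+1$ block columns of $X$ and keep the others fixed. \qed\\

When $N_D$ is at most half of $N_A$, the bound on the rank of the competitors can be dropped.

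\begin{proposition}\label{prop:all}
Let $N_B=N_C\ge2$ and $N_D\le N_A/2$. Almost surely $V_{ABC}$ is the only positive semidefinite operator on $\cH$ with marginals $V_{AB}$ and $V_{AC}$.
\end{proposition}
\begin{proof}
The case $d=1$ is \cite[Theorem 2]{HCLZ}, so let $d\ge2$. As in \cite{LW} we intersect supports. A vector in the range of a competitor lies in both $\im V_{AB}\otimes\cH_C$ and $\im V_{AC}\otimes\cH_B$. Its blocks can therefore be written $\sum_\delta X_{\alpha\delta}z_\delta=\sum_\delta z'_\delta X_{\alpha\delta}$, with $z_\delta,z'_\delta\in M_m(\bC)$ independent of $\alpha$. Suppose that the first $d$ block rows of $X$ form the identity and that the next $d$ satisfy \eqref{eq:comm}. Then this linear system forces $z_\delta=z'_\delta$ to be scalar. By semicontinuity the same is true for generic $X$. So the competitor has its range in $\cE$, and $\pi$ is injective on $T_\cE$.
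\end{proof}

\section{The product}\label{sec:product}
\subsection{Recovery from a single matrix}
From now on $N_B=N_C=m$ and $Q=V_{AB}V_{AC}$.

\begin{theorem}\label{thm:main}
Let $N_A\ge2$, $m\ge2$ and $N_D\ge1$. If $N_D<N_A$, then almost surely every tensor in $\cH_A\otimes\cH_B\otimes\cH_C\otimes\cH_D$ with the same product $Q$ as $X$ is in the class of $X$. If $N_D\ge N_A$, then almost surely another class has the same product.
\end{theorem}

\noindent{\bf The possible factorizations.} Set $N=\min(a,d)$ and $n=Nm$. Both components $V,W$ of $\mu(X,Y)$ have rank at most $n$. We call $(X,Y)$ \emph{simple} if $VW$ has $n$ distinct non-zero eigenvalues $\nu_i$. Diagonal examples show that this is generic. In that case $VW=\sum_i\nu_i\Pi_i$, with spectral projections $\Pi_i$ of rank one. We put
$$V_i=\Pi_iV,\qquad W_i=W\Pi_i.$$
Since $VW$ has the range of $V$ and the kernel of $W$, we have $V=\sum_iV_i$ and $W=\sum_iW_i$.

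\begin{lemma}\label{lem:fact}
Let $(X,X^*)$ be simple and let $X'$ have the same product as $X$. There are numbers $t_i>0$ such that the marginals of $X'$ are $V'=\sum_it_iV_i$ and $W'=\sum_it_i^{-1}W_i$.
\end{lemma}
\begin{proof}
The matrix $V'$ has rank at most $n$, so its range is that of $Q$, and $V'=\sum_{i,j}\Pi_iV'\Pi_j^*$. The $\nu_i$ are real and $QV'=V'W'V'=V'Q^*$, so the terms with $i\ne j$ vanish. Each of the other $n$ terms is positive semidefinite with range in the line $\im\Pi_i$, and none vanishes because $V'$ has rank $n$. The same applies to $V$, whence $V'=\sum_it_iV_i$ with $t_i>0$. Using $Q^*$ we get $W'=\sum_it_i'W_i$ in the same way. Finally $V_iW_j=\Pi_iQ\Pi_j$, so $V'W'=Q$ gives $t_it_i'=1$.
\end{proof}

We have to show that all $t_i$ equal one. The two marginals of $X'$ agree on $A$. Writing $\Tr_m$ for the partial trace over $\bC^m$, this reads
\begin{equation}\label{eq:t}
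\sum_i\bigl(t_i\Tr_mV_i-t_i^{-1}\Tr_mW_i\bigr)=0.
\end{equation}
When $N>m$ these $a^2$ equations are enough. In general there can be far more unknowns than equations, and we shall need a different argument.

\subsection{Separating the factors when \texorpdfstring{$N_A,N_D>m$}{NA, ND > m}}
We perturb a pair of equal matrices, whose eigenvectors are supplied by the next lemma.

\begin{lemma}\label{lem:basis}
Let $N>m\ge2$. Let $r_1,\dots,r_n$ be a generic basis of $\bC^N\otimes\bC^m$, with dual basis $r_i^\vee$, and put $R_{ij}=\Tr_m(r_ir_j^\vee)$. The $R_{ii}$ are linearly independent; call their span $\cR$. For every $i\ne j$ we have $R_{ij}\notin\cR$, and there is a matrix $\Delta$ with $\Tr_m\Delta=0$, $r_i^\vee\Delta r_j=1$ and $r_j^\vee\Delta r_i=0$.
\end{lemma}
\begin{proof}
For the independence we need one example. List the product basis, indexed by pairs $(\alpha,l)$ with $\alpha\le N$ and $l\le m$, as $e_1,\dots,e_n$. Do so in such a way that the list starts with $(1,1),\dots,(m,m)$, and that for each $l$ the values of $\alpha$ appear in the cyclic order $l,l+1,\dots,l-1$ modulo $N$. Let $r_i=e_i-e_{i+1}$, with $e_{n+1}=0$. Then $r_i^\vee=(e_1+\dots+e_i)^T$ and
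$$\Sigma_i:=R_{11}+\dots+R_{ii}=\Tr_m\sum_{j\le i}(e_j-e_{i+1})e_j^T.$$
Let $m\le i<n$ and let $(\alpha,l)$ be the index of $e_{i+1}$, so that $l\neq\alpha$. The off-diagonal part of $\Sigma_i$ is $-\sum_\beta E_{\alpha\beta}$, where $\beta$ runs over the cyclic interval from $l$ to $\alpha-1$. For fixed $\alpha$ these intervals are non-empty and strictly nested, so these off-diagonal parts are independent. The remaining sums are $\Sigma_i=E_{11}+\dots+E_{ii}$ for $i<m$, and $\Sigma_n=mI$. They are diagonal and independent. This proves the first claim.

The $R_{ij}$ span $M_N(\bC)$, whose dimension exceeds $n$. So $R_{ij}\notin\cR$ holds generically for some pair $i\ne j$, and then for every pair by permuting the basis. If $\Delta$ did not exist, duality would give $r_jr_i^\vee-\kappa\,r_ir_j^\vee=p\otimes I$ for some $\kappa\in\bC$ and $p\in M_N(\bC)$. The left side has rank at most two and $r_j$ is in its range. Then $p$ would have rank one and $r_j$ would be a product vector, which is not generic.
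\end{proof}

\begin{proposition}\label{prop:large}
If $N_A,N_D>m\ge2$, then almost surely every tensor with the same product as $X$ has the same two marginals.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:fact}, (G1) and (G2), it is enough to find a non-empty open set of simple pairs $(X,Y)$ for which the only solutions of \eqref{eq:t} in $(\bC\setminus\{0\})^n$ are $\pm(1,\dots,1)$.

Fix a basis as in Lemma \ref{lem:basis}. Let $V_\circ=\sum_i\lambda_ir_ir_i^\vee$ with generic $\lambda_i$, extended by zero if $a>N$. For $(V,W)$ near $(V_\circ,V_\circ)$, define $\Pi_i,V_i,W_i$ from the eigenvalue of $VW$ close to $\lambda_i^2$. They are holomorphic in $(V,W)$. Apply to \eqref{eq:t} a linear map to $\bC^n$ which sends the $\lambda_iR_{ii}$ to the standard basis. The result can be written
\begin{equation}\label{eq:proj}
t=M\,t^{-1},\qquad t^{-1}=(t_1^{-1},\dots,t_n^{-1}),
\end{equation}
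where $M$ is holomorphic in $(V,W)$ and $\eta=\|M-I\|_{\infty\to\infty}$ is small. For any solution, let $\tau=\max_i|t_i|^{-1}$. Then $|t_i-t_i^{-1}|\le\eta\tau$ for all $i$. At a maximizing index this gives $\tau-\tau^{-1}\le\eta\tau$, so $\tau\le2$. Every solution is therefore close to a sign vector $\epsilon\in\{\pm1\}^n$. By the implicit function theorem there is a ball around $(V_\circ,V_\circ)$ on which \eqref{eq:proj} has exactly $2^n$ solutions $t^\epsilon$, holomorphic in $(V,W)$. On the image of $\mu$, the two constant sign vectors give $\pm(1,\dots,1)$. Let $\Psi_\epsilon(V,W)$ be the left side of \eqref{eq:t} at $t^\epsilon$.

Let $\cP$ be the vector space of pairs of $n\times n$ matrices with $\Tr_mV=\Tr_mW$. We claim that $\Psi_\epsilon$ is not identically zero on $\cP$ if $\epsilon$ is not constant. Consider the line $(V,W)=(V_\circ+s\Delta,V_\circ-s\Delta)$ with $\Tr_m\Delta=0$, and let $S=\sum_i\epsilon_i\Pi_i$. We take matrix entries in the basis $(r_i)$, and a dot denotes the derivative at $s=0$. Differentiating $[S,VW]=0$ gives
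$$\dot S_{ij}=-\frac{\epsilon_i-\epsilon_j}{\lambda_i+\lambda_j}\,\Delta_{ij}\qquad(i\ne j).$$
The variation of $t^\epsilon$ contributes an element of $\cR$ to $\dot\Psi_\epsilon$. The rest is the partial trace of the derivative of $SV-WS$, which is $[\dot S,V_\circ]+S\Delta+\Delta S$. Hence
$$\dot\Psi_\epsilon\equiv2\sum_{i\ne j}\frac{\epsilon_i\lambda_i+\epsilon_j\lambda_j}{\lambda_i+\lambda_j}\,\Delta_{ij}R_{ij}\pmod\cR.$$
Choose $i,j$ with $\epsilon_i\ne\epsilon_j$, and the corresponding $\Delta$ of Lemma \ref{lem:basis}. Modulo $\cR$, the right side is a rational function of $\lambda$ with a pole along $\lambda_i+\lambda_j=0$. It is thus non-zero for generic $\lambda$, and the claim follows.

For tensors with $N\times N$ blocks, Proposition \ref{prop:rigid} shows that $\dd\mu$ has generic rank $2n^2-N^2=\dim\cP$. So the image of $\mu$ is dense in $\cP$. After padding with zero blocks, we obtain a pair $(X,Y)$ whose image lies in the ball and satisfies $\Psi_\epsilon\ne0$ for all non-constant $\epsilon$. Both conditions persist near $(X,Y)$, which gives the required open set.
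\end{proof}

\subsection{Separating the factors when \texorpdfstring{$N_D\le m$ and $N_D<N_A$}{ND <= m and ND < NA}}
Here $n=dm$. We apply (G3) to the map
$$q(X,Y)=(VW,\,WV),$$
whose value at $(X,X^*)$ is $(Q,Q^*)$. This produces conditions that are linear in the numbers $\theta_{ij}=t_i/t_j-1$.\\

\noindent{\bf Tangent vectors.} Call a matrix $K$ \emph{admissible} if it is $p\otimes I$ with $p\in M_a(\bC)$, in which case we set $\sigma=1$, or $I\otimes h$ with $h\in \mathfrak{sl}_m$, in which case we set $\sigma=-1$. The map $\dd q$ sends $(0,YK)$ in the first case, and $(-KX,YK)$ in the second, respectively to
\begin{equation}\label{eq:fields}
(VKW+VWK,\ WKV+WVK),\qquad(VKW-KVW,\ -WKV+WVK).
\end{equation}
Indeed $(\dot V,\dot W)$ is $(VK,WK)$ in the first case and $([V,K],0)$ in the second. For a simple pair and an $n\times n$ matrix $\theta$, consider the condition
\begin{equation}\label{eq:theta}
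\Bigl(\sum_{i,j}\theta_{ij}V_iKW_j,\ \ \sigma\sum_{i,j}\theta_{ji}W_iKV_j\Bigr)\in\im\dd q_{(X,Y)}\quad\text{for all admissible }K.
\end{equation}
Let $X'$ be as in Lemma \ref{lem:fact}. The vector \eqref{eq:fields} at $(X',X'^*)$ minus the same vector at $(X,X^*)$ is the left side of \eqref{eq:theta}, with $\theta_{ij}=t_i/t_j-1$. So by (G3), almost surely every such $X'$ gives a solution of \eqref{eq:theta} at $(X,X^*)$.

The matrix $(\theta_{ij}+1)$ has rank one. Hence $\theta$ belongs to the set $\Theta$ of matrices with zero diagonal for which there is $(\kappa,\kappa')\in\bC^2\setminus\{0\}$ such that
\begin{equation}\label{eq:cone}
\kappa\,(\theta_{ij}\theta_{kl}-\theta_{il}\theta_{kj})=\kappa'(\theta_{il}+\theta_{kj}-\theta_{ij}-\theta_{kl})\quad\text{for all }i,j,k,l.
\end{equation}
The set $\Theta$ is a closed cone, invariant under relabelling of the indices. We shall exhibit one pair at which $0$ is the only solution of \eqref{eq:theta} in $\Theta$.\\

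\noindent{\bf A solvable point.} Take
\begin{equation}\label{eq:point}
X=\begin{pmatrix}\Lambda\\ x^1\ \cdots\ x^d\\ 0\end{pmatrix},\qquad Y=Y_0=(I_n\ \ 0).
\end{equation}
Here $\Lambda$ is an $n\times n$ diagonal matrix with entries $\lambda_i$, indexed by $i=(\delta,j)$ with $\delta\le d$ and $j\le m$. The matrices $x^\delta\in M_m(\bC)$ fill block row $d+1$. The $\lambda_i$ and the $x^\delta$ are generic. As $Y^\Gamma=Y$ and $YX=YX^\Gamma=\Lambda$, this pair is simple, with
$$\nu_i=\lambda_i^2,\qquad V_i=XE_{ii}Y,\qquad W_i=X^\Gamma E_{ii}Y.$$
The left side of \eqref{eq:theta} is therefore $(XFY,X^\Gamma GY)$, where
\begin{equation}\label{eq:FG}
F=\theta\circ(YKX^\Gamma),\qquad G=\sigma\,\theta^T\circ(YKX),
\end{equation}
and $\circ$ is the entrywise product. Whenever a block $(\delta,\delta')$ has been fixed, we write $F_{jk},G_{jk},\dots$ for the entries in that block, and we abbreviate $\lambda_j=\lambda_{(\delta,j)}$, $\lambda'_k=\lambda_{(\delta',k)}$, $x=x^\delta$ and $x'=x^{\delta'}$. For $j\ne k$ we put
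$$\mathsf a_{jk}=\frac{\lambda'_kx_{kj}+\lambda_jx_{jk}}{(\lambda_j-\lambda_k)(\lambda_k'^2-\lambda_j^2)},\qquad
\mathsf b_{jk}=\frac{\lambda_jx_{kj}+\lambda'_kx_{jk}}{(\lambda_j-\lambda_k)(\lambda_k'^2-\lambda_j^2)}.$$

\begin{lemma}\label{lem:tangent}
At the point \eqref{eq:point}, $\ker\dd q$ has dimension $d^2$. Moreover, let $F,G$ be $n\times n$ matrices with zero diagonal such that $(XFY,X^\Gamma GY)\in\im\dd q$. Suppose that in block column $\delta'$ they vanish outside the block $(\delta,\delta')$. Then in that block, for every $j$,
\begin{equation}\label{eq:flow}
F_{jj}=G_{jj}\qquad\text{and}\qquad\sum_{k\ne j}(\phi_{jk}-\phi_{kj})=0,\quad\text{where }\ \phi_{jk}=\mathsf a_{jk}F_{jk}-\mathsf b_{jk}G_{jk}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\dd q(Z,Z')=(XFY,X^\Gamma GY)$, with $F,G$ of zero diagonal. The first component reads
$$Z\Lambda Y+X(Z'X^\Gamma+YZ^\Gamma)Y+X\Lambda Z'^\Gamma=XFY.$$
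Since $X$ is injective, the columns after the $n$-th give $Z'=zY$, and the first $n$ columns give $Z=X\zeta$, for some $n\times n$ matrices $z,\zeta$. The second component likewise gives $Z^\Gamma=X^\Gamma\eta^\Gamma$ for some $\eta$. Comparing the two expressions of $Z$,
\begin{equation}\label{eq:syl}
\sum_{\gamma=1}^d(X_{\alpha\gamma}\zeta_{\gamma\delta'}-\eta_{\gamma\delta'}X_{\alpha\gamma})=0\qquad\text{for all }\alpha,\delta'.
\end{equation}
Put $v=\zeta+z$, $w=(\eta+z)^\Gamma$ and $y=v-w^\Gamma=\zeta-\eta$. Then $\dd\mu(Z,Z')=(XvY,X^\Gamma wY)$, so that
\begin{equation}\label{eq:vw}
F=v\Lambda+\Lambda w,\qquad G=w\Lambda+\Lambda v.
\end{equation}
In any block $(\delta,\delta')$, equation \eqref{eq:syl} with $\alpha=\delta$ says that $\lambda_j\zeta_{jk}=\lambda_k\eta_{jk}$. This means
\begin{equation}\label{eq:y}
y_{jj}=0,\qquad\zeta_{jk}=\frac{\lambda_k\,y_{jk}}{\lambda_k-\lambda_j},\qquad\eta_{jk}=\frac{\lambda_j\,y_{jk}}{\lambda_k-\lambda_j}\qquad(j\ne k).
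\end{equation}
Thus $v_{jj}=w_{jj}$ in every block, and $F_{jj}=G_{jj}$ by \eqref{eq:vw}. As $F$ has zero diagonal, it also follows that the main diagonals of $v$ and $w$ vanish. All other entries are given by \eqref{eq:vw}:
\begin{equation}\label{eq:solve}
v_{jk}=\frac{\lambda'_kF_{jk}-\lambda_jG_{jk}}{\lambda_k'^2-\lambda_j^2},\qquad
w_{jk}=\frac{\lambda'_kG_{jk}-\lambda_jF_{jk}}{\lambda_k'^2-\lambda_j^2}.
\end{equation}

Now use the assumption on block column $\delta'$, and take the entry $(j,j)$ of \eqref{eq:syl} with $\alpha=d+1$. For $\gamma\ne\delta$ we have $y_{\gamma\delta'}=0$, so $\zeta_{\gamma\delta'}=\eta_{\gamma\delta'}$ is diagonal and contributes nothing. By \eqref{eq:y}, the term $\gamma=\delta$ gives
$$\sum_{k\ne j}\frac{x_{jk}y_{kj}+x_{kj}y_{jk}}{\lambda_j-\lambda_k}=0.$$
We have $y_{jk}=v_{jk}-w_{kj}$, and \eqref{eq:solve} gives $\phi_{jk}=(x_{kj}v_{jk}-x_{jk}w_{jk})/(\lambda_j-\lambda_k)$. So this is the second identity of \eqref{eq:flow}.

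Finally, $F=G=0$ implies $v=w=0$. Hence $\ker\dd q=\ker\dd\mu$, and by Proposition \ref{prop:rigid} it remains to check \eqref{eq:comm}. The first $d$ block rows force each $z_\delta$ to be diagonal, say with entries $z_{\delta j}$. Block row $d+1$ gives $\sum_\delta x^\delta_{jk}(z_{\delta k}-z_{\delta j})=0$ for all $j,k$. Since $d\le m$, we may take for $x^\delta$ the matrix with ones in row $\delta$ and zeros elsewhere, and then each $z_\delta$ is scalar. The same therefore holds for generic $x^\delta$.
\end{proof}

\begin{lemma}\label{lem:zero}
At the point \eqref{eq:point}, the only $\theta\in\Theta$ satisfying \eqref{eq:theta} is $\theta=0$.
\end{lemma}
\begin{proof}
We use only finitely many genericity conditions on the $\lambda_i$ and $x^\delta$, none of which depends on $\theta$.

First take $K=I\otimes E_{jk}$ with $j\ne k$. By \eqref{eq:FG}, $F$ and $G$ are block diagonal. In the block $(\delta,\delta)$ their only entries are $F_{jk}=\lambda_k\theta_{jk}$ and $G_{jk}=-\lambda_k\theta_{kj}$. So \eqref{eq:flow} gives $\phi_{jk}=0$, that is
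$$(\lambda_kx_{kj}+\lambda_jx_{jk})\,\theta_{jk}+(\lambda_jx_{kj}+\lambda_kx_{jk})\,\theta_{kj}=0.$$
Exchanging $j$ and $k$ gives a second equation. The determinant of the two is $(\lambda_k^2-\lambda_j^2)(x_{kj}^2-x_{jk}^2)\ne0$. Hence the diagonal blocks of $\theta$ vanish.

Next take $K=E_{\delta,d+1}\otimes I$. Then $F$ and $G$ are supported in block row $\delta$, so \eqref{eq:flow} holds in each block $(\delta,\delta')$ with $\delta'\ne\delta$. There,
$$F_{jk}=\theta_{(\delta,j),(\delta',k)}\,x'_{kj},\qquad G_{jk}=\theta_{(\delta',k),(\delta,j)}\,x'_{jk}.$$
Note that $\mathsf a$ and $\mathsf b$ do not involve $x'$. There are two cases in \eqref{eq:cone}.

Suppose that $\kappa'\ne0$. Setting $k=j$ in \eqref{eq:cone} shows that $\theta_{il}=\theta_{ij}+\theta_{jl}$ whenever one of the two terms on the right vanishes. Since the diagonal blocks vanish, $\theta$ is constant on each block. As $F_{jj}=G_{jj}$, it takes the same value $\theta_0$ on the blocks $(\delta,\delta')$ and $(\delta',\delta)$. The second identity of \eqref{eq:flow} at $j=1$ becomes
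$$\theta_0\sum_{k\ne1}\bigl((\mathsf a_{1k}+\mathsf b_{k1})\,x'_{k1}-(\mathsf b_{1k}+\mathsf a_{k1})\,x'_{1k}\bigr)=0.$$
The coefficient of $x'_{21}$ is not identically zero, because $\mathsf a_{12}$ has a pole at $\lambda'_2=\lambda_1$ while $\mathsf b_{21}$ does not involve $\lambda'_2$. So the sum is generically non-zero and $\theta_0=0$. Thus $\theta=0$.

Suppose that $\kappa'=0$ and $\theta\ne0$. Then $\theta=uu'^T$ has rank one. Choose a block $\delta$ on which $u$ is non-zero and a block $\delta'$ on which $u'$ is non-zero. The diagonal blocks of $\theta$ vanish, so $u$ is zero on $\delta'$. Hence $\delta\ne\delta'$, and $G=0$ in the block $(\delta,\delta')$. Let $J$ and $J'$ be the supports, in $\{1,\dots,m\}$, of $u_j:=u_{(\delta,j)}$ and $u'_k:=u'_{(\delta',k)}$. They are disjoint because $F_{jj}=G_{jj}=0$. Now $\phi_{jk}=u_j\mathsf a_{jk}x'_{kj}u'_k$ is supported on $J\times J'$, and \eqref{eq:flow} gives
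$$\sum_{k\in J'}\mathsf a_{jk}x'_{kj}u'_k=0\quad(j\in J),\qquad\sum_{j\in J}u_j\mathsf a_{jk}x'_{kj}=0\quad(k\in J').$$
The $J\times J'$ matrix $(\mathsf a_{jk}x'_{kj})$ thus has both a right and a left kernel. But the $\mathsf a_{jk}$ are non-zero and $x'$ is generic, so this matrix has maximal rank, a contradiction.
\end{proof}

\begin{proposition}\label{prop:small}
If $m\ge2$, $N_D\le m$ and $N_D<N_A$, then almost surely every tensor with the same product as $X$ has the same two marginals.
\end{proposition}
\begin{proof}
Let $\cU$ be the set of simple pairs at which $\ker\dd q$ has its least possible dimension $d^2$. It is open, and it contains the point \eqref{eq:point} by Lemma \ref{lem:tangent}. So the generic pair lies in $\cU$. Call a pair in $\cU$ bad if \eqref{eq:theta} has a non-zero solution in $\Theta$. Bad pairs form a constructible set. This set is closed in $\cU$: locally on $\cU$ the $V_i$, the $W_i$ and the subspace $\im\dd q$ vary continuously, and the elements of norm one of $\Theta$ form a compact set. By Lemma \ref{lem:zero}, a neighbourhood of \eqref{eq:point} contains no bad pair. By (G2) and (G1), $(X,X^*)$ is almost surely in $\cU$ and not bad.

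Let $X'$ have the same product as $X$. We have seen that $(t_i/t_j-1)$ is a solution of \eqref{eq:theta} in $\Theta$. It must vanish, so all $t_i$ have a common value $t>0$. The two marginals of any tensor have the same trace, hence $t=t^{-1}$ and $t=1$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.} Let $N_D<N_A$. Almost surely the product determines the two marginals, by Proposition \ref{prop:large} if $N_D>m$ and by Proposition \ref{prop:small} if $N_D\le m$. The marginals determine the class by Theorem \ref{thm:pair}(i). If $N_D\ge N_A$, parts (ii) and (iii) of that theorem provide another class with the same marginals, and hence with the same product. \qed

\begin{remark}
Above the threshold, that is for $N_D\ge N_A\ge2$, the size of $m$ matters. If $m<N_A$, the product still determines its two factors by Proposition \ref{prop:large}. If $m>N_A$, it almost surely does not. Indeed $\dd\mu$ has generic rank $2n^2-a^2$, as in the proof of that proposition. The rank of $\dd q$ is at most $2n^2-n$, because $VW$ and $WV$ have the same characteristic polynomial. Since $n=am>a^2$, the marginals vary along the level set of the product through almost every tensor. We do not decide whether the factors are determined when $N_D\ge N_A=m$.
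\end{remark}

Note finally that $Q$ cannot be replaced in Theorem \ref{thm:main} by the Hermitian matrix $P$, although the two have the same moments. For $d<a$, the matrix $P$ has size $am$ and rank at most $dm$, so it depends on at most $m^2(2ad-d^2)$ real parameters. The class of $X$ depends on $2m^2ad-d^2$ of them. At least $(m^2-1)d^2$ parameters are therefore invisible in $P$, while $Q$ almost surely retains all of them.

\end{document}
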